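# High Probability Bounds for SGD with Momentum from a Single Moment Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with momentum (SGDM) is known to converge with high probability on smooth non-convex objectives under sub-Weibull noise. The existing proof uses a Freedman-type inequality and treats three ranges of the tail parameter $\theta$ separately. We give an elementary proof for all $\theta\ge1/2$ at once. A binomial expansion shows that the usual descent recursion in expectation also holds in every $L^p$ norm, with a variance term of order $p^{2\theta}$. Summing the recursion gives the rate $\log^{2\theta}(1/\delta)\log T/\sqrt T$. Summing it with weights gives $\log^{2\theta}(1/\delta)/T$ under the Polyak–Łojasiewicz condition. These bounds imply the known ones and need no bound on the gradients. We also derive the accompanying generalization bounds.

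## 1 Introduction

SGDM is a standard training method, and a guarantee for one run of it should hold with high probability. Anonymous (n.d.), called *the source paper* below, gives such guarantees under sub-Weibull noise. Its main result is a convergence theorem in two forms: Theorem 3.1 for general smooth objectives, and Theorem 3.5 under the Polyak–Łojasiewicz (PL) condition. Its three generalization theorems combine these with uniform convergence results from the literature.

The convergence proof there follows Li & Orabona (2020). It unrolls the momentum into double sums, and then estimates a martingale and a sum of squared noise terms separately. The martingale is controlled by the sub-Weibull Freedman inequality of Madden et al. (2024). That inequality has three cases, and for $\theta>1/2$ it needs a deterministic bound on the scale of the increments. This leads to the extra hypothesis $\eta_t|\nabla F_S(x_t)|\le G$ and, in the PL case, to a preliminary bound on the trajectory. For plain SGD, Li & Liu (2022) follow the same plan, as do Tong et al. (2026) for still heavier tails.

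For sub-Gaussian noise there are shorter analyses of SGD that propagate a moment generating function (Harvey et al., 2019; Liu et al., 2023; Madden et al., 2024). They do not reach $\theta>1/2$, where the noise assumption gives no exponential moment of the squared noise. Polynomial moments remain available. Bach (2014) and Bach & Moulines (2013) use them for convex problems with bounded gradients. Li et al. (2025) analyze SGD through versions of the inequality $\|w+\xi\|_q^2\le|w|^2+(q-1)\|\xi\|_q^2$ for centered $\xi$ (Rio, 2009). In our setting that inequality costs $q^{2\theta+1}$, which is one logarithm too many.

We remove this loss by expanding the power before estimating the noise. Our contributions are as follows.

- We prove a one-step moment inequality for nonnegative smooth functions (Lemma B.1). It replaces all three concentration inequalities used in the source paper.
- We apply it to a Lyapunov function for SGDM and obtain both forms of the convergence theorem from one recursion. The only probabilistic tools are the inequalities of Minkowski and Markov. The proof has no double sums, no cases in $\theta$, and no bound on the gradients or the trajectory.
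- We deduce the generalization bounds, proving the uniform convergence estimate as well. For the $1/n^2$ bound we state a hypothesis that the source paper omits but that its argument also needs (Remark 3.10).

Several ingredients are borrowed. The change of variables for momentum appears in Ghadimi et al. (2015) and Yang et al. (2016). Up to a weight, the Lyapunov function is that of Liu & Yuan (2022). Comparing $\binom{2p}{2k}$ with $\binom pk$ is the classical route to hypercontractivity at even exponents (Bonami, 1970). The generalization arguments follow the plan of Lei & Tang (2021), Li & Liu (2022) and the source paper, and use chaining (Dudley, 1967) and localization (Xu & Zeevi, 2020).

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A compares the rates. **The whole proof of the convergence theorem consists of Lemmas B.1–B.3 and Sections C.1 and C.3.** The remaining proofs concern generalization.

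## 2 Preliminaries

### 2.1 Notations

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss and let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. The population risk, assumed finite, and the empirical risk are
$$F(x)=\mathbb E_zf(x;z),\qquad F_S(x)=\frac1n\sum_{i=1}^nf(x;z_i).$$
Their infima are $F^*$ and $F_S^*$. Where needed, $x^*$ is a minimizer of $F$.

> **Algorithm 1 (SGDM).** Fix $\gamma\in(0,1)$ and stepsizes $\eta_t>0$. Start from $x_1=m_0=0$. For $t=1,\dots,T$, draw $j_t$ uniformly from $\{1,\dots,n\}$, independently of the past, and set
> $$m_t=\gamma m_{t-1}+\eta_t\nabla f(x_t;z_{j_t}),\qquad x_{t+1}=x_t-m_t.$$

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The expectation given $S,j_1,\dots,j_{t-1}$ is $\mathbb E_t$. Put
$$g_t=\nabla F_S(x_t),\qquad \xi_t=\nabla f(x_t;z_{j_t})-g_t,$$
so that $\mathbb E_t\xi_t=0$. For a confidence parameter $\delta\in(0,1)$, we also use
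$$\ell=\log(e/\delta),\qquad\beta=1-\gamma,\qquad\Delta=F_S(0)-F_S^*,\qquad B=\sup_z|\nabla f(0;z)|.$$

As in the source paper, $\mathcal O(\cdot)$ may hide $\gamma$, $\Delta$, $B$, the stepsize parameters and the constants in the assumptions. It hides no further dependence on $T,n,d,\delta$ or $F^*$. Convergence bounds hold conditionally on $S$. Generalization bounds hold jointly over $S$ and the indices.

### 2.2 Assumptions

**Assumption 2.1 (smoothness).** Each $f(\cdot;z)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz.

**Assumption 2.2 (sub-Weibull noise).** For some $K>0$ and $\theta\ge1/2$, and for all $t$,
$$\mathbb E_t\exp\big((|\xi_t|/K)^{1/\theta}\big)\le2.$$

For integers $p\ge1$ we set
$$\sigma_p^2=30K^2(\theta p)^{2\theta}.$$

**Assumption 2.3 (PL condition).** On a set $\mathcal X$ that contains the iterates,

- (a) $4\mu(S)\,(F_S(x)-F_S^*)\le|\nabla F_S(x)|^2$ for some $\mu(S)>0$;
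- (b) $4\mu\,(F(x)-F^*)\le|\nabla F(x)|^2$ for some $\mu>0$.

**Assumption 2.4 (Bernstein condition).** For some $B_*>0$ and all integers $2\le k\le n$,
$$\mathbb E|\nabla f(x^*;z)|^k\le\tfrac12k!\,B_*^{k-2}\,\mathbb E|\nabla f(x^*;z)|^2.$$

*Remark 2.5.* These are the assumptions of the source paper, with its PL parameters $2\mu(S)$ and $2\mu$, and without its hypothesis $\eta_t|g_t|\le G$. Algorithm 1 has no projection, so smoothness and infima refer to all of $\mathbb R^d$. The source paper relies on the same reading, for example in its equation (36).

## 3 Main Results

Each theorem has the same number as its counterpart in the source paper.

### 3.1 Learning Bounds in the General Non-convex Case

#### 3.1.1 Convergence Bounds

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\eta_t=c/\sqrt t$ with $0<c\le\beta^2/(8L)$. Put $p=\lceil\log(1/\delta)\rceil$. With probability at least $1-\delta$,*
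$$\frac1T\sum_{t=1}^T|\nabla F_S(x_t)|^2\le\frac4{\sqrt T}\Big(\frac{\beta\Delta}c+\frac{cL\sigma_p^2\log(eT)}\beta\Big)=\mathcal O\Big(\frac{\ell^{2\theta}\log(eT)}{\sqrt T}\Big).$$

*Remark 3.2.* The source paper requires $c\le\beta^3/(4L(3-\gamma))$, which implies our condition. Theorem 3.1 therefore contains all three cases of its counterpart. For $\theta>1$ it also removes the term $\log^{\theta-1}(T/\delta)\log(1/\delta)/\sqrt T$.

#### 3.1.2 Generalization Bounds

**Theorem 3.3.** *In the setting of Theorem 3.1, let $B<\infty$ and $T\asymp n/d$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T|\nabla F(x_t)|^2=\mathcal O\Big(\sqrt{d/n}\;\ell^{2\theta+1}\log(eT)\Big).$$

*Remark 3.4.* The exponent of $\ell$ in the source paper is $2\theta+2$. Its constant also depends on $B$.

### 3.2 Learning Bounds with the Polyak–Łojasiewicz Condition

#### 3.2.1 Convergence Bounds

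**Theorem 3.5.** *Suppose Assumptions 2.1, 2.2 and 2.3(a) hold, and let $\eta_t=\frac1{\mu(S)(t+t_0)}$ with $t_0\ge\frac{8L}{\mu(S)\beta^2}$. Put $p=\lceil\log(1/\delta)\rceil$. With probability at least $1-\delta$,*
$$F_S(x_{T+1})-F_S^*\le6\Big(\frac{t_0^2\Delta}{T^2}+\frac{L\sigma_p^2}{\mu(S)^2\beta^2T}\Big)=\mathcal O\Big(\frac{\ell^{2\theta}}T\Big).$$

*Remark 3.6.* The source paper imposes four lower bounds on $t_0$. The first, $t_0\ge(12-4\gamma)L/(\mu(S)\beta^3)$, already implies ours. The rates agree at $\theta=1/2$. For $\theta>1/2$ ours is smaller and has no logarithm of $T$.

#### 3.2.2 Generalization Bounds

**Theorem 3.7.** *In the setting of Theorem 3.5, suppose also that Assumption 2.3(b) holds, $B<\infty$ and $T\asymp n$. With probability at least $1-\delta$,*
$$F(x_{T+1})-F^*=\mathcal O\Big(\frac{d+\ell}n\,\ell^{2\theta}\log(en)\Big).$$

*Remark 3.8.* This improves on the source paper by at least a factor $\ell$ for every $\theta$.

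### 3.3 Learning Bounds with the Bernstein Condition

Here $\mathcal X$ lies in the ball of radius $R$ about $x^*$, and we assume the error bound
$$2\mu|x-x^*|\le|\nabla F(x)|\qquad(x\in\mathcal X).\tag{1}$$

**Theorem 3.9.** *In the setting of Theorem 3.5, suppose also that Assumptions 2.3(b) and 2.4 and inequality (1) hold. Let $T\asymp n^2$ and*
$$n\ge\frac{c_0L^2}{\mu^2}\Big(d+\log\frac{8\log(2nR+2)}\delta\Big),$$
*where $c_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$,*
$$F(x_{T+1})-F^*=\mathcal O\Big(\frac{\ell^{\max\{2,2\theta\}}}{n^2}+\frac{F^*\ell}n\Big).$$
*In particular, the bound is $\mathcal O(\ell^{\max\{2,2\theta\}}/n^2)$ when $F^*=\mathcal O(1/n)$.*

*Remark 3.10.* Inequality (1) is automatic if Assumption 2.3(b) holds on $\mathbb R^d$ and $x^*$ is the only minimizer (Karimi et al., 2016, Theorem 2 and its proof). The source paper states no such condition. However, its proof applies its Lemma C.9 at a data-dependent point, and this can fail when the minimizer is not unique.

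For an example, let $z$ be a uniform sign and take
$$f(x;z)=\tfrac12(x-1)_+^2+1+z\cos x,\qquad x^*=0,\qquad\mathcal X=[-2,2].$$
Then $F$ is PL and $f'(x^*;z)=0$, so that lemma would give $|F'|=\mathcal O(1/n)$ at every zero of $F_S'$. With probability tending to about $0.16$, the sample mean satisfies $\bar z\ge n^{-1/2}$. In that case $F_S'$ has a zero $x\in(1,2)$, and there $F'(x)=\bar z\sin x\ge0.8\,n^{-1/2}$.

We make no claim about Theorem 3.9 without (1). The other four theorems do not use it.

## 4 Conclusions

Under sub-Weibull noise, the descent recursion for SGDM holds in every $L^p$ norm, with $\sigma_p^2$ in place of the variance. High-probability convergence then follows from the same summations as convergence in expectation, together with one use of Markov's inequality. The gradient bound and the three tail regimes in the earlier analysis are unnecessary.

## References

Anonymous. High probability bounds for non-convex stochastic optimization with momentum. Manuscript under double-blind review, n.d.

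F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 15, 2014.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *NeurIPS*, 2013.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 1967.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

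Y. Lei and K. Tang. Learning rates for stochastic gradient descent with nonconvex objectives. *IEEE TPAMI*, 2021.

J. Li, Z. Lou, J. Schmidt-Hieber, and W. B. Wu. Statistical guarantees for high-dimensional stochastic gradient descent. arXiv:2510.12013, 2025.

S. Li and Y. Liu. High probability guarantees for nonconvex stochastic gradient descent with heavy tails. In *ICML*, 2022.

X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. In *COLT*, 2022.

Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. In *ICML*, 2023.

L. Madden, E. Dall'Anese, and S. Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. *JMLR*, 25, 2024.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22, 2009.

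Q. Tong, M. Ikeda, and R. Kawasumi. High-probability guarantees for SGD under $\beta$-heavy-tailed gradient noise. arXiv:2609.32195, 2026.

Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186, 2020.

T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

## A Summary of Results

Table 1 lists the logarithmic factor that multiplies each rate. All logarithms are read as at least $1$, and $\Lambda=\log^{(\theta-1)_+}(T/\delta)$.

**Table 1: Logarithmic factors.** Both versions of Theorem 3.9 also contain the term $F^*\ell/n$.

| Theorem | Rate | Source paper, $\theta=\frac12$ | Source paper, $\theta>\frac12$ | This paper |
|---|---|---|---|---|
| 3.1 | $1/\sqrt T$ | $\ell\log T$ | $\ell^{2\theta}\log T+\ell\Lambda$ | $\ell^{2\theta}\log T$ |
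| 3.3 | $\sqrt{d/n}$ | $\ell^3\log T$ | $\ell^{2\theta+2}\log T+\ell^2\Lambda$ | $\ell^{2\theta+1}\log T$ |
| 3.5 | $1/T$ | $\ell$ | $\ell^{\theta+3/2}\Lambda^{3/2}\sqrt{\log T}$ | $\ell^{2\theta}$ |
| 3.7 | $(d+\ell)/n$ | $\ell^2\log n$ | $\ell^{2\theta+1}\Lambda^{3/2}\log n$ | $\ell^{2\theta}\log n$ |
| 3.9 | $1/n^2$ | $\ell^2$ | $\ell^{\theta+3/2}\Lambda^{3/2}\sqrt{\log n}$ | $\ell^{\max\{2,2\theta\}}$, under (1) |

The last column is never of larger order than the corresponding entry of the source paper. For Theorems 3.5 and 3.9 this follows from $\theta+\frac32+\frac32(\theta-1)_+\ge\max\{2,2\theta\}$.

## B Preliminaries

A nonnegative $L$-smooth function $H$ on a Euclidean space satisfies
$$H(w+h)\le H(w)+\langle\nabla H(w),h\rangle+\tfrac L2|h|^2,\qquad|\nabla H(w)|^2\le2LH(w).\tag{2}$$
The second inequality follows from the first with $h=-\nabla H(w)/L$. We use Markov's inequality in the form
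$$\mathbb P\big(|X|>e\|X\|_p\big)\le e^{-p}.\tag{3}$$

### B.1 Sub-Weibull Perturbations of a Smooth Function

**Lemma B.1.** *Let $H\ge0$ be $L$-smooth, let $w$ be a fixed point, and let $p\ge1$ be an integer. Let $\xi$ be a centered random vector with $\mathbb E|\xi|^{2p}<\infty$. With $a=H(w)$ and $u=\sqrt{L/2}\,|\xi|$,*
$$\mathbb EH(w+\xi)^p\le a^p+2\sum_{k=1}^p\binom{2p}{2k}a^{p-k}\,\mathbb Eu^{2k}.\tag{4}$$
*If moreover $\mathbb E\exp((|\xi|/K)^{1/\theta})\le2$ with $\theta\ge1/2$, then*
$$\mathbb EH(w+\xi)^p\le\big(H(w)+\tfrac L2\sigma_p^2\big)^p.\tag{5}$$

*Proof.* Let $Y=\langle\nabla H(w),\xi\rangle$. By (2),
$$0\le H(w+\xi)\le a+Y+u^2,\qquad|Y|\le2\sqrt a\,u.$$
Expand $(a+Y+u^2)^p$. The monomial $pa^{p-1}Y$ has mean zero. In every other monomial, replace $Y$ by $2\sqrt a\,u$, which can only increase it. Since $a+2\sqrt a\,u+u^2=(\sqrt a+u)^2$, we get
$$\mathbb EH(w+\xi)^p\le a^p+\mathbb E\phi(u),\qquad\phi(s)=(\sqrt a+s)^{2p}-a^p-2pa^{p-1/2}s.$$
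By convexity, $\phi\ge0$ on $\mathbb R$. Hence $\phi(u)\le\phi(u)+\phi(-u)$. The odd powers cancel in this sum, which proves (4).

For (5), apply $s^r\le(r/e)^re^s$ with $s=(|\xi|/K)^{1/\theta}$ and $r=2\theta k$ to obtain
$$\mathbb E|\xi|^{2k}\le2\big(K^2(\theta k)^{2\theta}\big)^k.$$
The standard bounds $(m/j)^j\le\binom mj\le(em/j)^j$ give
$$\binom{2p}{2k}\le\Big(\frac{ep}k\Big)^{2k}\le\binom pk\Big(\frac{e^2p}k\Big)^k.$$
Since $2\theta\ge1$ and $k\le p$, we have $(p/k)\,k^{2\theta}\le p^{2\theta}$. Together with $4e^2\le30$, these estimates yield
$$2\binom{2p}{2k}\mathbb Eu^{2k}\le4\binom pk\Big(\frac L2e^2K^2(\theta p)^{2\theta}\Big)^k\le\binom pk\Big(\frac L2\sigma_p^2\Big)^k.$$
Insert this in (4) and apply the binomial theorem. ∎

### B.2 Auxiliary Lemmas for Convergence

Fix $S$. Every random variable in this subsection then takes finitely many values. Let
$$\Phi=F_S-F_S^*,\qquad\alpha_t=\eta_t/\beta,\qquad v_t=m_{t-1}/\beta,\qquad y_t=x_t-\gamma v_t.$$
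We have $y_{t+1}=x_t-v_{t+1}$, and Algorithm 1 becomes
$$y_{t+1}=y_t-\alpha_t(g_t+\xi_t),\qquad v_{t+1}=\gamma v_t+\alpha_t(g_t+\xi_t).\tag{6}$$
Define
$$V(y,v)=\Phi(y)+\tfrac L2|v|^2,\qquad V_t=V(y_t,v_t),\qquad P_t=\tfrac34|g_t|^2+2L^2|v_t|^2.$$
The function $V$ is nonnegative and $L$-smooth on $\mathbb R^{2d}$, and $V_1=\Delta$. Both stepsize schedules satisfy $\alpha_t\le\beta/(8L)$, which we assume from now on.

**Lemma B.2.** *Under Assumption 2.1:*

- *(a) $V(y_t-\alpha_tg_t,\ \gamma v_t+\alpha_tg_t)\le V_t-\alpha_tP_t$.*
- *(b) $\Phi(x_t)\le2V_t$.*
- *(c) If Assumption 2.3(a) holds and $2\mu(S)\le L$, then $2\mu(S)V_t\le P_t$.*

*Proof.* We drop the index $t$ from $x,y,v,g,\alpha$ and put $W=L|v|$.

(a) Smoothness gives $|\nabla\Phi(y)-g|\le W$. Convexity gives $|\gamma v+\alpha g|^2\le\gamma|v|^2+\alpha^2|g|^2/\beta$. By (2), the change in $V$ is therefore at most
$$-\alpha|g|^2+\alpha|g|W+\frac{L\alpha^2}\beta|g|^2-\frac\beta{2L}W^2\le-\alpha\Big(\frac78|g|^2-|g|W+4W^2\Big).$$
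Now use $|g|W\le\frac18|g|^2+2W^2$.

(b) By (2) at $y$, $\Phi(x)\le\Phi(y)+\sqrt{2L\Phi(y)}\,|v|+\frac L2|v|^2\le2V_t$.

(c) By (2) at $x$, $V_t\le\Phi(x)+|g||v|+L|v|^2$. Hence $2\mu(S)V_t\le\frac12|g|^2+|g|W+W^2$. Now use $|g|W\le\frac14|g|^2+W^2$. ∎

**Lemma B.3 (moment recursion).** *Suppose Assumptions 2.1 and 2.2 hold. For every integer $p\ge1$ and every $U\ge0$ determined by $j_1,\dots,j_{t-1}$,*
$$\|V_{t+1}+U\|_p\le\|V_t-\alpha_tP_t+U\|_p+L\sigma_p^2\alpha_t^2.\tag{7}$$

*Proof.* By (6), $(y_{t+1},v_{t+1})$ is the point in Lemma B.2(a) plus the vector $\alpha_t(-\xi_t,\xi_t)$. Given the past, this vector is centered and sub-Weibull with scale $\sqrt2\alpha_tK$ in place of $K$. Applying (5) conditionally to $H=V+U$ gives
$$\mathbb E_t(V_{t+1}+U)^p\le\big(V_t-\alpha_tP_t+U+L\sigma_p^2\alpha_t^2\big)^p.$$
Take expectations and $p$-th roots, and apply Minkowski's inequality. ∎

### B.3 Auxiliary Lemmas for Generalization

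Apply (5) conditionally to the $2$-smooth function $H(w)=|w|^2$, one summand at a time, and use Minkowski's inequality after each step. For martingale differences satisfying the bound in Assumption 2.2 and fixed weights $b_i$, this gives
$$\Big\|\sum_ib_i\xi_i\Big\|_{2p}^2\le\sigma_p^2\sum_ib_i^2.\tag{8}$$
A vector of norm at most $M$ satisfies that bound with $\theta=1/2$ and $K=2M$. So the mean $\bar\zeta$ of $n$ independent centered vectors of norm at most $M$ satisfies
$$\|\bar\zeta\|_{2p}\le8M\sqrt{p/n}.\tag{9}$$

Write $D=\nabla F_S-\nabla F$.

**Lemma B.4.** *Suppose Assumption 2.1 holds, and fix $x_0\in\mathbb R^d$ and $\rho>0$. With probability at least $1-\delta$, for all $r\ge\rho$,*
$$\sup_{|x-x_0|\le r}|D(x)-D(x_0)|\le CLr\sqrt{\frac{d+\ell+\log\log(er/\rho)}n},$$
*where $C$ is an absolute constant.*

*Proof.* First fix $r$ and an integer $p\ge1$. Let $N_0=\{x_0\}$. For $k\ge1$, the usual volume bound provides a $2^{-k}r$-net $N_k$ of the ball with at most $(1+2^{k+1})^d\le5^{kd}$ points. Link each $x\in N_k$ to a nearest $x'\in N_{k-1}$, and let $M_k$ be the maximum of $|D(x)-D(x')|$ over these links.

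Each such difference is a mean of $n$ independent centered vectors of norm at most $2L|x-x'|\le2^{2-k}Lr$. Take $q=p+kd$ and bound the maximum of the $2q$-th powers by their sum. Then (9) gives
$$\|M_k\|_p\le\|M_k\|_{2q}\le\sqrt5\cdot2^{5-k}Lr\sqrt{(p+kd)/n}.$$
Since $D$ is continuous and $\bigcup_kN_k$ is dense in the ball, the supremum is at most $\sum_kM_k$. Its $L^p$ norm is therefore at most an absolute constant times $Lr\sqrt{(p+d)/n}$.

Now apply (3) at each radius $2^j\rho$, $j\ge0$, with $p=\lceil\log((j+2)^2/\delta)\rceil$. The failure probabilities sum to less than $\delta$. For a general $r\ge\rho$, round up to the next such radius, for which $j+2\le3\log(er/\rho)$. ∎

## C Proofs of the Main Results

Throughout, $p=\lceil\log(1/\delta)\rceil$. Thus $e^{-p}\le\delta$, $p\le\ell$ and $\sigma_p^2=\mathcal O(\ell^{2\theta})$. The generalization proofs intersect at most five events, each of probability at least $1-\delta$. Replacing $\delta$ by $\delta/5$ changes only constants.

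### C.1 Proof of Theorem 3.1

Let $U_t=\sum_{i\le t}\alpha_iP_i$, which is determined by $j_1,\dots,j_{t-1}$. With $U=U_t$, inequality (7) reads
$$\|V_{t+1}+U_t\|_p\le\|V_t+U_{t-1}\|_p+L\sigma_p^2\alpha_t^2.$$
Sum over $t$ and apply (3). With probability at least $1-\delta$,
$$\frac34\sum_{t=1}^T\alpha_t|g_t|^2\le U_T\le e\Big(\Delta+L\sigma_p^2\sum_{t=1}^T\alpha_t^2\Big).\tag{10}$$
For $\eta_t=c/\sqrt t$ we have $\alpha_t\ge c/(\beta\sqrt T)$ and $\sum_{t\le T}\alpha_t^2\le c^2\log(eT)/\beta^2$. Since $4e/3\le4$, the theorem follows. ∎

### C.2 Proof of Theorem 3.3

We bound $D$ along the trajectory, for both schedules at once. Since $x_1=y_1=0$ and $x_{t+1}=\gamma x_t+\beta y_{t+1}$, each $x_t$ is a convex combination of $y_1,\dots,y_t$. By (6) and the Cauchy–Schwarz inequality,
$$\max_{t\le T+1}|x_t|^2\le2\Big(\sum_{t\le T}\alpha_t\Big)\Big(\sum_{t\le T}\alpha_t|g_t|^2\Big)+2\max_{t\le T}\Big|\sum_{i\le t}\alpha_i\xi_i\Big|^2.$$
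The first term is controlled by (10), which holds for either schedule. For the second, apply Doob's maximal inequality to the submartingale $|\sum_{i\le t}\alpha_i\xi_i|^{2p}$, conditionally on $S$. By (8), the maximum on the right is at most $e\sigma_p^2\sum_{t\le T}\alpha_t^2$ with probability at least $1-\delta$.

Hence $\max_{t\le T+1}|x_t|=\mathcal O(\rho)$ with probability at least $1-2\delta$, where
$$\rho^2=\begin{cases}\ell^{2\theta}\sqrt T\log(eT)&\text{for the schedule of Theorem 3.1},\\ \ell^{2\theta}\log(eT)&\text{for the schedule of Theorem 3.5}.\end{cases}$$
Apply Lemma B.4 with $x_0=0$ and this $\rho$. The lemma covers all radii simultaneously, so the constant in $\mathcal O(\rho)$ may depend on $S$. Also, (9) and (3) give $|D(0)|\le16eB\sqrt{\ell/n}$ with probability at least $1-\delta$. Altogether, with probability at least $1-4\delta$,
$$\max_{t\le T+1}|D(x_t)|^2=\mathcal O\Big(\rho^2\,\frac{d+\ell}n\Big).\tag{11}$$

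Since $|\nabla F(x_t)|^2\le2|g_t|^2+2|D(x_t)|^2$, Theorem 3.1 and (11) give
$$\frac1T\sum_{t=1}^T|\nabla F(x_t)|^2=\mathcal O\Big(\ell^{2\theta}\log(eT)\Big(\frac1{\sqrt T}+\frac{\sqrt T\,(d+\ell)}n\Big)\Big).$$
Take $T\asymp n/d$ and use $d+\ell\le2d\ell$. ∎

### C.3 Proof of Theorem 3.5

If $2\mu(S)>L$, then $4\mu(S)\Phi\le|\nabla\Phi|^2\le2L\Phi$ forces $\Phi=0$ on $\mathcal X$, and there is nothing to prove. So let $2\mu(S)\le L$, in which case $t_0\ge16$.

Put $s=t+t_0$. Parts (a) and (c) of Lemma B.2, together with $\alpha_t\ge\eta_t$, give
$$0\le V_t-\alpha_tP_t\le(1-2/s)V_t.$$
Take $U=0$ in (7) and multiply by $s(s-1)$:
$$s(s-1)\|V_{t+1}\|_p\le(s-1)(s-2)\|V_t\|_p+\frac{L\sigma_p^2}{\mu(S)^2\beta^2}.$$
This telescopes. Since $(T+t_0)(T+t_0-1)\ge T^2$, we obtain
$$T^2\|V_{T+1}\|_p\le t_0^2\Delta+\frac{TL\sigma_p^2}{\mu(S)^2\beta^2}.$$
By Lemma B.2(b) and (3), $\Phi(x_{T+1})\le2e\|V_{T+1}\|_p$ with probability at least $1-\delta$. Since $2e\le6$, the theorem follows. ∎

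### C.4 Proof of Theorem 3.7

Assumption 2.3(b) and (2) give
$$F(x_{T+1})-F^*\le\frac1{2\mu}\Big(|D(x_{T+1})|^2+2L\,\Phi(x_{T+1})\Big).$$
Bound the first term by (11) and the second by Theorem 3.5, and take $T\asymp n$. ∎

### C.5 Proof of Theorem 3.9

The case $\mathcal X=\{x^*\}$ is trivial. Otherwise (1) and smoothness imply $2\mu\le L$, so the condition on $n$ gives $2p\le n$.

Apply Lemma B.4 with $x_0=x^*$, $\rho=1/n$ and $r=|x-x^*|+1/n\le R+1/n$. By the condition on $n$ and by (1), with probability at least $1-\delta$, every $x\in\mathcal X$ satisfies
$$|D(x)-D(x^*)|\le\mu|x-x^*|+\frac\mu n\le\frac12|\nabla F(x)|+\frac\mu n.$$
Since $\nabla F=\nabla F_S-D$, it follows that
$$|\nabla F(x)|\le2|\nabla F_S(x)|+2|D(x^*)|+\frac{2\mu}n.\tag{12}$$

It remains to bound $D(x^*)=\frac1n\sum_i\zeta_i$, where $\zeta_i=\nabla f(x^*;z_i)$. These vectors are centered, and $\tau^2:=\mathbb E|\zeta_i|^2\le2LF^*$ by (2). Apply (4) to $H(w)=|w|^2+8p^2B_*^2$. Only moments of order at most $2p\le n$ occur, so Assumption 2.4 applies. With $a=H(w)\ge8p^2B_*^2$,
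$$2\binom{2p}{2k}\mathbb E|\zeta_i|^{2k}\le(2p)^{2k}\tau^2B_*^{2k-2}\le4p^2\tau^2(a/2)^{k-1}.$$
Summing the geometric series gives
$$\mathbb EH(w+\zeta_i)^p\le a^p+8p^2\tau^2a^{p-1}\le(a+8p\tau^2)^p.$$
Iterating as in (8), we obtain
$$\big\||D(x^*)|^2\big\|_p\le\frac{8p^2B_*^2}{n^2}+\frac{16pLF^*}n.\tag{13}$$

Finally, Assumption 2.3(b), (12) and (2) give
$$F(x_{T+1})-F^*\le\frac3\mu\Big(2L\,\Phi(x_{T+1})+|D(x^*)|^2+\frac{\mu^2}{n^2}\Big).$$
Bound the first term by Theorem 3.5 with $T\asymp n^2$, and the second by (13) and (3). ∎
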